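# An Integral Test for the Convergence of Semialgebraic Penalty Dynamics with an Arbitrary Increasing Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the subgradient inclusion associated with $\phi+\sigma\max(V,0)$ when the gain $\sigma$ is an arbitrary nondecreasing unbounded function of time. The objective $\phi$ and the constraint function $V$ are locally Lipschitz and semialgebraic, or globally subanalytic. No convexity or constraint qualification is assumed. Let $\theta$ be the Łojasiewicz exponent of $V$ at the compact feasible set. If $\theta>0$ and $\int^\infty\sigma(t)^{-(1-\theta)/\theta}dt<\infty$, then every trajectory which stays near the feasible set converges to a single feasible point, whatever the objective. For every such $V$, the test is also necessary among geometrically staged gains whose stage lengths have an exponential rate, provided that the objective may depend on three additional variables. With the same proviso, the slope condition of Nistri and Quincampoix, which is the case $\theta=0$, is necessary and sufficient for convergence under all gains. The convergent trajectories may have infinite length. The proof rests on a general principle: for semialgebraic locally Lipschitz $f_i$, a bounded solution of $\dot x\in\sum a_i(t)\partial f_i(x)$ converges as soon as $\sum|a_i(t)f_i(x(t))|$ is integrable.

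**Key Words.** Nonconvex constrained minimization, differential inclusions, penalty methods, Łojasiewicz exponent, semialgebraic geometry.

## 1. Introduction

This paper asks how fast the penalty parameter of a nonconvex subgradient dynamics must grow to guarantee that the trajectories converge. Let $\phi,V:\mathbb R^n\to\mathbb R$ be locally Lipschitz and let
$$S=\{x\in\mathbb R^n:V(x)\le0\}$$
be nonempty and compact. To the problem
$$\min_S\phi \tag{1}$$
we associate the inclusion
$$\dot x(t)\in-\partial\phi(x(t))-\sigma(t)\mathcal D(x(t)),\quad\text{for a.a. }t\ge t_0, \tag{2}$$
where $\partial$ is the Clarke generalized gradient and
$$\mathcal D(x)=\begin{cases}\partial V(x),&x\notin S,\\ \{0\},&x\in\operatorname{int}S,\\ [0,1]\,\partial V(x),&x\in\partial S.\end{cases}$$

For constant $\sigma$, this is the dynamics of Nistri and Quincampoix (Ref. 1), a nonsmooth version of the circuit of Kennedy and Chua (Ref. 2). Their condition (H1) requires $\partial V$ to stay away from zero at the infeasible points near $S$, so that a finite gain forces the state into $S$.

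The descent argument of Ref. 1 needs a chain rule, and for general Lipschitz functions subgradient trajectories can cycle (Ref. 3). We therefore assume that the data are *tame*. This means either semialgebraic throughout the paper or globally subanalytic throughout; the second reading covers analytic data on bounded sets. The least slope of $V$ on a level set near $S$ then satisfies
$$\min\{\|\zeta\|:\zeta\in\partial V(x),\ V(x)=v,\ \operatorname{dist}(x,S)\le1\}\sim m_0v^\theta\quad\text{as }v\downarrow0, \tag{3}$$
with $m_0>0$ and $\theta\in[0,1)$ rational. Condition (H1) says exactly that $\theta=0$.

Every $C^1$ penalty $V\ge0$ has $\theta>0$, and so do many degenerate constraints. In that case a finite gain need not enforce feasibility, and one lets the gain grow. We call *gain* any nondecreasing function $\sigma:[0,\infty)\to[1,\infty)$ tending to infinity. No other regularity is required, since gains are commonly raised in jumps or by feedback. For $\theta>0$, put $\kappa=(1-\theta)/\theta$ and consider the condition
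$$\int_0^\infty\sigma(t)^{-\kappa}\,dt<\infty. \tag{4}$$

Fix a small compact neighborhood $U$ of $S$. We allow the objective to depend on finitely many additional variables which do not enter $V$. A gain is *admissible for $V$* if, for every tame locally Lipschitz objective, every bounded trajectory whose $x$-component stays in $U$ converges. We prove the following.

(a) If $\theta>0$, every gain satisfying (4) is admissible. The limits are feasible and satisfy an asymptotic Karush–Kuhn–Tucker condition.

(b) Let $\theta>0$ and $q>1$. Let $\sigma=q^k$ on the $k$th of a sequence of consecutive intervals of lengths $T_k$, where $T_k^{1/k}$ has a finite or infinite limit. Then $\sigma$ is admissible if and only if (4) holds.

(c) All gains are admissible if and only if (H1) holds.

(d) If $\theta>0$, there are an objective and a gain satisfying (4) for which a convergent trajectory has infinite length.

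For a constant gain and subanalytic data, convergence to a single point is obtained in Ref. 4 from a nonsmooth Łojasiewicz inequality; see also Refs. 5–6, and Ref. 7 for recent finer results on gradient trajectories. The method extends to gradient systems with rapidly decaying perturbations (Refs. 8–9). It works by bounding the length of the trajectory, so by (d) it cannot give (a). Nonconvex flows with an increasing penalty for a linear subspace are studied in Ref. 10.

The closest results are for convex problems in Hilbert spaces and are due to Attouch and Czarnecki (Ref. 11) and to Attouch, Cabot, and Czarnecki (Ref. 12). They rely on an integral condition involving a Fenchel conjugate. For $V=\operatorname{dist}^2(\cdot,S)/2$, it reads $\int dt/\sigma(t)<\infty$, which is (4). Thus their test survives without convexity for tame data in finite dimension. Its necessity is a nonconvex phenomenon: we show that for tame convex data it can be omitted.

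Our main tool is Theorem 3.1, which replaces both the length estimate and the Fejér monotonicity of the convex theory. To our knowledge it is new. Two ideas in its proof come from elsewhere. The bound on logarithmic derivatives in Lemma 6.1 is a weak form of an inequality of Parusiński (Ref. 13). Projection onto strata is used for the subgradient method by Lai and Song (Ref. 14) and by Chzhen and Schechtman (Ref. 15).

Section 2 constructs a Lyapunov function for (2). Section 3 proves the convergence principle. Section 4 deduces (a) and treats the convex case. Section 5 proves (b)–(d). Three auxiliary lemmas are proved in the Appendix (Section 6).

## 2. Attractivity of the Set S with Respect to the Dynamics (2)

We use the following standard facts (Ref. 16). Tame sets admit finite $C^2$ cell decompositions and tame selections. The frontier $\operatorname{fr}A=\overline A\setminus A$ of a nonempty tame set has smaller dimension than $A$. Tame functions of one variable are piecewise smooth and have Puiseux expansions; in particular, they grow at most polynomially and bounded tame curves have finite length. Tame maps are not assumed to be continuous. The letters $c,C$ denote positive constants which may change from line to line.

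A *stratification* is a finite partition of $\mathbb R^n$ into tame $C^1$ manifolds. We write $\nabla_Mf(x)$ for the gradient of $f$ along the stratum $M$ containing $x$. If $f$ is tame and locally Lipschitz, there is a stratification such that $f$ is $C^1$ on each stratum and every element of $\partial f(x)$ projects orthogonally onto $\nabla_Mf(x)$ in $T_xM$ (Ref. 6). This property persists under refinement. The velocity of an absolutely continuous curve is tangent to the current stratum at almost every time.

Put $\bar V=\max(V,0)$. Fix such a stratification for $\phi$ and $V$, compatible with $\operatorname{int}S$ and $\partial S$. Along a trajectory of (2), write
$$\dot x=-\eta-\sigma\zeta,\qquad\eta\in\partial\phi(x),\quad\zeta\in\mathcal D(x).$$
Since $V=0$ on $\partial S$, we have almost everywhere
$$\dot x=-\nabla_M\phi-\sigma\nabla_M\bar V,\qquad(\phi\circ x)'=\langle\eta,\dot x\rangle,\qquad(\bar V\circ x)'=\langle\zeta,\dot x\rangle. \tag{5}$$

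Assume the following condition, with $\theta\in[0,1)$ rational:

(H$_\theta$) $U$ is a compact set, $m>0$, and $\|\zeta\|\ge mV(x)^\theta$ for all $x\in U\setminus S$ and $\zeta\in\partial V(x)$.

Let $l$ bound the norms of the elements of $\partial\phi$ on $U$. The results proved under (H$_\theta$) do not use the compactness of $S$. Hence they cover additional variables, with $U$ replaced by its product with a ball.

**Remark 2.1.** If $S$ is compact, (3) follows from the Puiseux expansion and the nonsmooth Łojasiewicz inequality (Ref. 6). So (H$_\theta$) holds on $U=\{\operatorname{dist}(\cdot,S)\le R\}$ for small $R>0$. Let $2r=\min_{\partial U}V>0$. By (5),
$$(\bar V\circ x)'\le-\|\zeta\|(\sigma\|\zeta\|-l)\quad\text{while }x\in U. \tag{6}$$
Thus, if $\sigma(t_0)mr^\theta>l$, every trajectory starting in $U\cap\{V<r\}$ stays in $U$.

Let $\theta>0$ and $K=2l+2$. Define
$$w(\sigma)=\kappa^{-1}(K/m)^{1/\theta}\sigma^{-\kappa},\qquad H(\sigma,v)=\min_{0<\tau\le\sigma}\,[\tau v+w(\tau)],\quad v\ge0.$$
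The function $H$ is nonincreasing in $\sigma$, and
$$\partial_vH(\sigma,v)=\min\{\sigma,\ K/(mv^\theta)\}.$$
This minimum equals $\sigma$ exactly when $\sigma v\le\kappa w(\sigma)$, and then $H=\sigma v+w(\sigma)$. We call a time *inner* if $\sigma\bar V(x)\le\kappa w(\sigma)$ at that time, and *outer* otherwise.

**Proposition 2.1.** Assume (H$_\theta$) with $\theta>0$, and let $x(\cdot)$ be a trajectory of (2) in $U$, for any gain. Then
$$E(t)=\phi(x(t))+H(\sigma(t),\bar V(x(t)))$$
is nonincreasing and bounded below. Moreover, $E'\le-\|\dot x\|^2$ at almost all inner times, and $E'\le-\|\dot x\|\le-2$ at almost all outer times.

**Proof.** Put $v(t)=\bar V(x(t))$. For $a<b$, monotonicity in $\sigma$ gives
$$H(\sigma(b),v(b))-H(\sigma(a),v(a))\le\int_a^b\partial_vH(\sigma(a),v(t))\,\dot v(t)\,dt.$$
Sum this inequality over a partition whose mesh tends to zero. Since $\partial_vH$ is continuous and $\sigma$ is continuous almost everywhere, dominated convergence and (5) yield
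$$E(b)-E(a)\le-\int_a^b\langle\eta+\tau\zeta,\eta+\sigma\zeta\rangle\,dt,\qquad\tau=\partial_vH(\sigma(t),v(t)).$$

At inner times, $\tau=\sigma$ and the integrand is $\|\dot x\|^2$. At outer times, $\sigma\|\zeta\|\ge\tau\|\zeta\|\ge K$. The integrand is then at least
$$\sigma\|\zeta\|\,(\tau\|\zeta\|-2l)\ge2\sigma\|\zeta\|\ge\|\dot x\|,$$
and $\|\dot x\|\ge K-l\ge2$. Finally, $E\ge\min_U\phi$. □

## 3. Convergence of Curves of Possibly Infinite Length

The main result of this section does not assume any descent property.

**Theorem 3.1.** Let $f_1,\dots,f_r$ be tame functions on $\mathbb R^n$ which are $C^1$ on the strata of a stratification. Let $\gamma:[t_0,\infty)\to\mathbb R^n$ be bounded and locally absolutely continuous, and let $a\ge0$ be integrable. Assume that, for almost all $t$, either $\|\dot\gamma(t)\|\le a(t)$ or there are real numbers $a_i$ with
$$\dot\gamma(t)=\sum_ia_i\nabla_Mf_i(\gamma(t)),\qquad\sum_i|a_if_i(\gamma(t))|\le a(t). \tag{7}$$
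Then $\gamma(t)$ converges as $t\to\infty$.

The proof moves $\gamma$ by maps arbitrarily close to the identity until it has finite length. We first identify a property of velocities which these maps preserve.

Let $P$ be a tame set. A *form* on $P$ is a finite sum of expressions $\langle b,dz\rangle$, where $b,z:P\to\mathbb R^k$ are tame. Along a tame curve $p(s)$ in $P$, the expression $\langle b,dz\rangle$ has the value $\langle b(p(s)),(z\circ p)'(s)\rangle$, defined for all but finitely many $s$.

A form is *logarithmic* if there are a constant $C$ and finitely many tame functions $g_i:P\to(0,\infty)$ such that, along every tame curve, its absolute value is at most
$$C\sum_i|(\log g_i\circ p)'(s)|$$
for all but finitely many $s$. The following rules hold.

(L1) Sums of logarithmic forms, their restrictions to tame subsets, and their multiples by bounded tame functions are logarithmic.

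(L2) A form which is logarithmic on each member of a finite tame partition of $P$ is logarithmic.

(L3) If $\|b\|\,\|z\|$ is bounded, then $\langle b,dz\rangle$ is logarithmic.

Rule (L1) is immediate. For (L2), extend each $g_i$ by $1$ and note that a tame curve changes member finitely often. For (L3), the form vanishes on $\{z=0\}$. Elsewhere, with $u=z/\|z\|$, we have
$$dz=\|z\|\,(u\,d\log\|z\|+du),\qquad du_j=(2+u_j)\,d\log(2+u_j).$$

A *logarithmic field* in $\mathbb R^k$ is a pair of tame maps $x,v:P\to\mathbb R^k$ such that $x$ is bounded and $\langle v,dx\rangle$ is logarithmic. For a closed set $Y$, put $d_Y=\min\{1,\operatorname{dist}(\cdot,Y)\}$, with $d_\emptyset=1$.

**Lemma 3.1.** For every logarithmic field in $\mathbb R^k$, there is a compact tame set $Y$ with $\dim Y<k$ such that
$$\|v\|\,d_Y(x)\quad\text{is bounded on }P. \tag{8}$$

**Proof.** The case $k=0$ is trivial. First let $p:A\to P$ be a tame section, that is, $x(p(u))=u$ for $u\in A$. Outside a compact tame set of dimension less than $k$, the set $A$ is open, the functions $g_i\circ p$ are $C^1$, and $v\circ p$ is continuous. Testing the definition on coordinate segments gives there
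$$\|v\circ p\|\le C\sum_i\|\nabla\log(g_i\circ p)\|.$$
By Lemma 6.1, the assertion holds on $p(A)$.

Next, let $A_\infty$ be the set of points $u$ such that $v$ is unbounded on $x^{-1}(u)$. Suppose that it contains an open ball $A$, and let $\Pi$ be a hyperplane through the center of $A$. Choose a section over $A\setminus\Pi$ with
$$\|v(p(u))\|\ge\operatorname{dist}(u,\Pi)^{-2},$$
and let $Y$ be the set given by the first step. The set $\overline{Y\setminus\Pi}\cap\Pi$ lies in $\operatorname{fr}(Y\setminus\Pi)$, so it is empty or has dimension less than $k-1$. It therefore misses a point of $A\cap\Pi$. Near that point, $d_Y(u)\ge\operatorname{dist}(u,\Pi)$, which contradicts the first step.

Hence $\dim A_\infty<k$. Over $x(P)\setminus A_\infty$, choose a section on which $\|v\|$ is at least half of its supremum on the fiber. Apply the first step and add $\overline{A_\infty}$ to $Y$. □

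We say that a locally absolutely continuous curve $\gamma$ is *driven* by the field $(x,v)$ if there is an integrable $a\ge0$ with the following property. For almost all $t$, either $\|\dot\gamma(t)\|\le a(t)$ or
$$\gamma(t)=x(p),\qquad\dot\gamma(t)=\lambda v(p),\qquad\text{for some }p\in P,\ \lambda\in[0,a(t)].$$

**Proposition 3.1.** Every curve driven by a logarithmic field converges.

**Proof.** Let $Y$ satisfy (8). If $Y=\emptyset$, then $v$ is bounded and $\gamma$ has finite length. Otherwise, let $k=\dim Y$. By Lemma 6.2,
$$Y=\overline{M_1}\cup\dots\cup\overline{M_N}\cup Y_0,$$
where the $M_i$ are regular graphs of dimension $k$ and $Y_0$ is a compact tame set of smaller dimension. We argue by induction on $k$ and, for fixed $k$, on $N$.

For every small $\varepsilon>0$, we shall construct a map $Q$ with $\|Q-\mathrm{id}\|\le2\varepsilon$ such that $Q\circ\gamma$ is driven by a logarithmic field satisfying (8) with only $N-1$ graphs of dimension $k$. Then $Q\circ\gamma$ converges by induction. Since $\varepsilon$ is arbitrary, $\gamma$ satisfies the Cauchy criterion.

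*Step 1. The map $Q$.* Write $M=M_1=\{\Gamma(u):u\in D\}$, where $\Gamma(u)=(u,h(u))$,
$$\|Dh\|\le L,\qquad\|D^2h(u)\|\le L/\operatorname{dist}(u,\partial D).$$
Put
$$Z=\operatorname{fr}M\cup\overline{M_2}\cup\dots\cup\overline{M_N}\cup Y_0,\qquad d=d_Z.$$
The set $Z$ is compact and $Y=M\cup Z$. For every closed $Y_1\subset\mathbb R^k$, lifting a shortest segment from $u$ to $\partial D\cup Y_1$ gives
$$\operatorname{dist}\big(\Gamma(u),\ \operatorname{fr}M\cup\Gamma(Y_1\cap D)\big)\le(1+L)\operatorname{dist}(u,\partial D\cup Y_1). \tag{9}$$

In particular, within distance $c\,d(y)$ of a point $y\in M\setminus Z$, the set $M$ is part of a single graph over a ball contained in $D$, with second derivatives bounded by $C/d(y)$. Consequently, for small $\varepsilon<1/3$, the nearest point projection $\pi$ onto $M$ is well defined and $C^1$ on
$$T=\{x:\operatorname{dist}(x,M)<3\varepsilon d(x)\},$$
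and $\|D\pi\|\le2$ there. The matrix $D\pi$ is symmetric, because $\pi$ is the gradient of $(\|x\|^2-\operatorname{dist}^2(x,M))/2$. If $k=0$, then $\pi$ is constant.

On $T$, define
$$\nu=x-\pi(x),\qquad\chi=\min\Big\{1,\max\Big\{0,\frac{\|\nu\|}{\varepsilon d(x)}-1\Big\}\Big\},\qquad Q(x)=\pi(x)+\chi\nu.$$
Put $Q(x)=x$ outside $T$. Then $Q(x)=x$ whenever $\operatorname{dist}(x,M)\ge2\varepsilon d(x)$, and
$$\|Q(x)-x\|\le2\varepsilon d(x). \tag{10}$$
The local Lipschitz constant of $\chi$ is at most $2/(\varepsilon d)$. Hence $Q$ is locally Lipschitz outside $Z$, with a uniform constant. Using (10) on segments which meet $Z$, we see that $Q$ is Lipschitz on $\mathbb R^n$.

*Step 2. The new field.* Let $P_T=x^{-1}(T)$. On $P\setminus P_T$, put $(\tilde x,\tilde v)=(x,v)$. On $P_T$, put $y=\pi(x)$, $b=D\pi(x)v$, and
$$\tilde x=Q(x)=y+\chi\nu,\qquad\tilde v=Q'(x;v)=(1-\chi)b+\chi v+\chi'(x;v)\nu.$$The primes denote one-sided directional derivatives, which exist and are tame for tame locally Lipschitz maps. We have $\|\tilde v\|\le C\|v\|$.

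The curve $Q\circ\gamma$ is driven by $(\tilde x,\tilde v)$. When $\gamma(t)\in T$, this is the chain rule. At the remaining times, $Q\circ\gamma$ and $\gamma$ coincide, so their derivatives agree at almost all of them.

*Step 3. The new field is logarithmic.* By (L2), it suffices to work on $P_T$. There $d_Y(x)=\|\nu\|$, so $\|v\|\,\|\nu\|$ is bounded by (8). By (L3), the forms
$$\langle v,d\nu\rangle,\qquad\langle b,d\nu\rangle,\qquad\langle\tilde v,d(\chi\nu)\rangle$$
are logarithmic. Therefore so is
$$\langle v,dy\rangle=\langle v,dx\rangle-\langle v,d\nu\rangle.$$
The symmetry of $D\pi$ gives $\langle b,dx\rangle=\langle v,dy\rangle$. Hence
$$\langle b,dy\rangle=\langle v,dy\rangle-\langle b,d\nu\rangle \tag{11}$$
is logarithmic. Since $\nu$ is normal to $M$ at $y$, we have $\langle\nu,dy\rangle=0$. Thus
$$\langle\tilde v,d\tilde x\rangle=(1-\chi)\langle b,dy\rangle+\chi\langle v,dy\rangle+\langle\tilde v,d(\chi\nu)\rangle$$
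is logarithmic.

*Step 4. Removal of $M$.* On $P_T$, write $y=\Gamma(u)$ and $b_1=D\Gamma(u)^{\top}b$. Since $b$ is tangent to $M$, we have $\|b\|\le\|b_1\|$. Also $\langle b_1,du\rangle=\langle b,dy\rangle$, so $(u,b_1)$ is a logarithmic field in $\mathbb R^k$ by (11).

Let $Y_1\subset\mathbb R^k$ be given by Lemma 3.1 for this field, and put
$$\tilde Y=Z\cup\overline{\Gamma(Y_1\cap D)}.$$
By (9), $\|b\|\,d_{\tilde Y}(y)$ is bounded on $P_T$. We check (8) for $(\tilde x,\tilde v)$ and $\tilde Y$.

If $\operatorname{dist}(x,M)<\varepsilon d(x)$, then $\chi$ vanishes near $x$. So $(\tilde x,\tilde v)=(y,b)$, and the bound has just been proved. Otherwise, $d_Y(x)\ge\varepsilon d(x)$, while $d_{\tilde Y}(\tilde x)\le2d(x)$ by (10). Therefore
$$\|\tilde v\|\,d_{\tilde Y}(\tilde x)\le(C/\varepsilon)\,\|v\|\,d_Y(x),$$
which is bounded.

The set $\tilde Y$ is the union of $\overline{M_2},\dots,\overline{M_N}$ and a compact tame set of dimension less than $k$. This completes the induction. □

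**Proof of Theorem 3.1.** Refine the stratification so that, on each stratum, each $f_i$ vanishes either identically or nowhere. Projecting (7) onto the new tangent spaces shows that the hypothesis still holds almost everywhere.

Put $g_i=|f_i|$ where $f_i\ne0$, and $g_i=1$ elsewhere. Then $\nabla_Mf_i=f_i\nabla_M\log g_i$. Let $P$ be the product of a ball containing $\gamma$ with $[-1,1]^r$, and set
$$v(x,\alpha)=\sum_i\alpha_i\nabla_M\log g_i(x).$$
Along tame curves, $\langle v,dx\rangle=\sum\alpha_i\,d\log g_i$. So $(x,v)$ is a logarithmic field. It drives $\gamma$ by (7), and Proposition 3.1 applies. □

**Remark 3.1.** If the $f_i$ are locally Lipschitz, the first relation in (7) may be replaced by $\dot\gamma\in\sum a_i\partial f_i(\gamma)$, by the projection property recalled in Section 2.

For example, let a bounded sequence $(x_k)$ be generated by nearest point projections onto finitely many closed tame sets, taken in any order. If $\sum\|x_{k+1}-x_k\|^2<\infty$, the sequence converges. To see this, apply the theorem to its linear interpolation, with the distance functions as the $f_i$.

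## 4. Convergence of the Trajectories to a Single Point

Let $N_V(x)$ be the set of limits of sequences $\lambda_j\zeta_j$, where $\lambda_j\ge0$, $\zeta_j\in\mathcal D(x_j)$, and $x_j\to x$.

**Theorem 4.1.** Let $\phi,V$ be tame and locally Lipschitz, and assume (H$_\theta$). Let $\sigma$ be a gain, which is assumed to satisfy (4) if $\theta>0$. Then every trajectory of (2) contained in $U$ has the following properties:

(C1) $x(t)$ converges to a point $x^*$;

(C2) $x^*\in S$;

(C3) $0\in\partial\phi(x^*)+N_V(x^*)$.

The proof requires a gradient inequality which is uniform in the gain. We obtain it by adapting the argument of Ref. 5. Let $\theta>0$ and $e\in\mathbb R$, and put
$$\Delta(x,\sigma)=\phi(x)-e+\sigma\bar V(x)+w(\sigma),\qquad W(x,\sigma)=\nabla_M\phi(x)+\sigma\nabla_M\bar V(x),$$
$$\Sigma=\{(x,\sigma)\in U\times[1,\infty):\ \sigma\bar V(x)\le\kappa w(\sigma),\ \Delta(x,\sigma)\ge4w(\sigma)\}.$$

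**Lemma 4.1.** There are $s_0>0$ and a bounded increasing $C^1$ function $\Psi$ on $(0,s_0)$ such that $\Psi'(\Delta)\|W\|\ge1$ on $\Sigma\cap\{\Delta<s_0\}$.

**Proof.** The tame set $\Delta(\Sigma)$ either misses or contains an interval $(0,s_0)$. In the first case there is nothing to prove.

In the second case, let $g(s)$ be the infimum of $\|W\|$ on $\Sigma\cap\{\Delta=s\}$. Choose a tame curve $(u(s),\tau(s))$ in $\Sigma$ on which $\Delta=s$ and $\|W\|\le g(s)+s$. For small $s$, this curve is $C^1$ and $u(s)$ lies in one stratum. Put $\hat w(s)=w(\tau(s))$, so that $\hat w'=-\kappa\hat w\tau'/\tau$. Differentiating $\Delta=s$ gives
$$1=\langle W,u'\rangle+\Big(1-\frac{\tau\bar V(u)}{\kappa\hat w}\Big)\hat w'.$$

The factor in parentheses lies in $[0,1]$. Since $0<\hat w(s)\le s/4$, the Puiseux expansion gives $|\hat w'|\le1/2$ for small $s$. Since $u$ is bounded, it also gives $s\|u'(s)\|\to0$. Hence $g(s)\|u'(s)\|\ge1/4$ for small $s$, and we take
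$$\Psi(s)=4\int_0^s\|u'(r)\|\,dr.\qquad\square$$

**Proof of Theorem 4.1.** Let $\theta>0$ and let $e=\lim E(t)$, with $E$ as in Proposition 2.1. At inner times, $\Delta(x(t),\sigma(t))=E(t)-e\ge0$. Divide the large times into three classes.

(i) The outer times. By Proposition 2.1, they form a set of finite measure on which $\|\dot x\|$ is integrable.

(ii) The inner times with $E-e\ge4w(\sigma)$. At almost all of them, (5) and Lemma 4.1 give
$$\frac d{dt}\Psi(E-e)\le-\Psi'(E-e)\|\dot x\|^2\le-\|\dot x\|.$$
With $\Psi$ extended continuously to $0$, the function $\Psi(E-e)$ is bounded and nonincreasing at all large times. So $\|\dot x\|$ is integrable on this class too.

(iii) The remaining times. Here $0\le\Delta<4w(\sigma)$ and $\sigma\bar V\le\kappa w(\sigma)$. Therefore
$$|\phi(x)-e|+\sigma\bar V(x)\le(2\kappa+3)\,w(\sigma),$$
and the right-hand side is integrable by (4).

By (5), Theorem 3.1 applies with $f_1=\phi-e$ and $f_2=\bar V$. This proves (C1).

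The inner times have infinite measure, and $\|\dot x\|^2$ is integrable over them. Hence there are inner times $t_j\to\infty$ at which $\eta+\sigma\zeta\to0$. At these times $\bar V(x)\to0$, which gives (C2). Since $\partial\phi$ is locally bounded and has closed graph, (C3) follows.

If $\theta=0$, inequality (6) shows that, once $\sigma m\ge l+1$, the trajectory enters $S$ in finite time and stays there. Then $\dot x=-\nabla_M\phi$ and $(\phi\circ x)'=-\|\dot x\|^2$. The gradient inequality on each stratum (Refs. 5–6) gives finite length, as in (ii). Property (C3) follows as before. □

For the quadratic penalty of Ref. 2, we obtain the following result.

**Corollary 4.1.** Let $\phi,f_1,\dots,f_r$ be real analytic. Assume that $S=\{f_j\ge0,\ j=1,\dots,r\}$ is nonempty, compact, and satisfies the Mangasarian–Fromovitz condition. Let $V=\frac12\sum\min(f_j,0)^2$, and let $\sigma$ be a gain with $\int^\infty dt/\sigma(t)<\infty$. Then every trajectory of (2) starting sufficiently near $S$, with $\sigma(t_0)$ sufficiently large, converges to a Karush–Kuhn–Tucker point.

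**Proof.** Near $S$, the qualification condition gives $\|\sum\lambda_j\nabla f_j\|\ge c\sum\lambda_j$ for nonnegative $\lambda_j$ supported on the violated constraints. This yields (H$_{1/2}$). It also shows that $N_V(x^*)$ lies in the cone generated by the vectors $-\nabla f_j(x^*)$ with $f_j(x^*)=0$. Apply Remark 2.1 and Theorem 4.1. □

Under convexity, the integral condition can be dropped.

**Proposition 4.1.** Let $\phi,V$ be tame and convex, with $S\neq\emptyset$. For every gain, every bounded trajectory of (2) converges to a solution of (1).

**Proof.** Let $\Omega$ be the set of cluster points and let $r>0$. Let $A$ be a finite union of closed balls of radius $r$, centered in $\Omega$, whose interiors cover $\Omega$. Choose a tame selection $z(\sigma)$ of minimizers of $\phi+\sigma\bar V$ on $A$. For large $\sigma$, it is $C^1$, has finite remaining length $L(\sigma)$, and tends to some $z_\infty\in A$.

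For large $t$, we have $x(t)\in A$, so convexity gives $\langle x-z(\sigma),\dot x\rangle\le0$. The function
$$\|x-z(\sigma)\|^2/2+(\operatorname{diam}A)\,L(\sigma)$$
is nonincreasing in $\sigma$ for $x\in A$. By the partition argument of Proposition 2.1, it is nonincreasing along the trajectory. Hence $\|x(t)-z_\infty\|$ converges. Its limit is at most $r$, because $z_\infty$ is within $r$ of a cluster point. Thus $\operatorname{diam}\Omega\le2r$ for every $r$, and $x(t)$ has a limit $x^*$.

For $z\in S$, we have
$$\frac d{dt}\,\frac{\|x-z\|^2}2\le\phi(z)-\phi(x)-\sigma\bar V(x).$$
Since $\|x-z\|^2\ge0$, this forces $x^*\in S$ and $\phi(x^*)\le\phi(z)$. □

## 5. Necessity of the Integral Condition

Fix $q>1$. A gain is *staged* if $\sigma=q^k$ on $[t_k,t_{k+1})$, where $t_k\uparrow\infty$. Put
$$T_k=t_{k+1}-t_k,\qquad\tau_k=T_kq^{-\kappa k}.$$
For such a gain, (4) means $\sum\tau_k<\infty$.

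**Theorem 5.1.** Let $V$ be tame and locally Lipschitz, with $S$ nonempty and compact and with $\theta>0$ in (3). Let $q>1$. There is a tame locally Lipschitz objective on $\mathbb R^{n+3}$ with the following properties.

(i) For every staged gain with $\liminf\tau_k^{1/k}\ge1$ and $\sum\tau_k=\infty$, there is a bounded trajectory which does not converge.

(ii) For some staged gain with $\sum\tau_k<\infty$, there is a bounded trajectory of infinite length.

These trajectories are defined for all large times, and their $x$-components tend to a point of $S$.

The objective contains a narrow spiral valley whose position depends on the constraint violation. A jump of the gain moves the valley before the state can follow. The state then falls into the outermost turn of the spiral and slides forward.

*Construction of the objective.* Choose a tame curve of pairs $(x,\zeta)$ attaining the minimum in (3). After a rigid motion and a change of parameter, its $x$-component has the form
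$$\gamma(s)=(s,\gamma^\perp(s)),\qquad0\le s\le\bar s,$$
where $\gamma$ is $C^1$, $\gamma(0)=0\in S$, and $\gamma'(0)=e_1$. Write $v(s)=V(\gamma(s))\sim a_0s^\alpha$. We may assume that $\gamma$ and $v$ are $C^2$ for $s>0$.

Put $p=\alpha\theta$ and $\beta=\alpha-p=\kappa p$. Then $\|\zeta(s)\|\le Cs^p$. The projection property gives $v'=\langle\zeta,\gamma'\rangle$ for small $s$. Thus $\alpha-1\ge p$, that is, $\beta\ge1$. Define
$$s_k=q^{-k/p},\qquad\Lambda=q^{1/(2p)},\qquad A=\frac{2\Lambda+3}{\Lambda-1}.$$
Then $s_{k-1}=\Lambda^2s_k$ and $\tau_k=T_ks_k^\beta$.

The additional variables are $y\in\mathbb R$ and $z=R(\cos\omega,\sin\omega)\in\mathbb R^2$. Let $G$ and $\mu$ be given by Lemma 6.3. Take semialgebraic $C^2$ functions $\chi_1,\chi_2$ such that $\chi_1$ has compact support and equals $1$ on $[-3,4\Lambda+5]$, while $\chi_2$ equals $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$. For $s>0$, put
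$$\xi=A\Big(\frac y{\sqrt s}-1\Big),\qquad F(s,y,z)=s^\beta\Big[\chi_1(\xi)\,\chi_2\Big(\frac R{\sqrt s}\Big)G(\omega,\xi)+R-\frac{R^2}2\Big],$$
and let $F=0$ for $s=0$. For bounded $z$, we have
$$|F|\le Cs^\beta,\qquad|F_s|\le Cs^{\beta-1},\qquad|F_y|+\|\nabla_zF\|\le Cs^{\beta-1/2}, \tag{12}$$
wherever the derivatives exist. Hence $F$ is locally Lipschitz. The objective is
$$\phi(x,y,z)=K_1\|x^\perp-\gamma^\perp(s)\|-(a_0\alpha/\beta)s^\beta+\varepsilon F(s,y,z),$$
where $x=(x_1,x^\perp)$ and $s$ is the point of $[0,\bar s]$ nearest to $x_1$. The constant $K_1$ will be large and $\varepsilon\in(0,1)$ small.

On the region $0<s<\bar s$, $\sqrt s<R\le1$, consider the system
$$\begin{aligned}\|\gamma'(s)\|^2\dot s&=a_0\alpha s^{\beta-1}-\sigma v'(s)-\varepsilon F_s,&\dot y&=-\varepsilon F_y,\\ \dot R&=-\varepsilon s^\beta(1-R),&\dot\omega&=-\varepsilon s^\beta R^{-2}\chi_1G_\omega.\end{aligned} \tag{13}$$
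It is the gradient flow of $\phi+\sigma V$ restricted to $x=\gamma(s)$.

At such points, the generalized gradient of the first term of $\phi$ contains every vector of $\mathbb R^n$ of norm at most $K_1$ normal to the curve. The other terms of $\phi$ are $C^1$ there, with bounded gradients. If $\sigma=q^k$ and $s\le2\Lambda^2s_k$, then $\sigma\|\zeta(s)\|$ is bounded independently of $k$. We can therefore fix $K_1$ so that the first term absorbs all forces normal to the curve. Every solution of (13) obeying this bound on $s$ then gives a trajectory of (2).

Put $\xi_k=A(y/\sqrt{s_k}-1)$. We call a state *$k$-relaxed* if
$$|s/s_k-1|\le\delta,\qquad|\xi_k|\le2.$$
Here $\delta\in(0,1/2)$ is fixed so small that
$$|\xi-\xi_k|\le\min\{\mu,1/2\}\quad\text{if }|s/s_k-1|\le\delta\text{ and }-2\le\xi_k\le4\Lambda+4. \tag{14}$$

**Lemma 5.1.** For small $\varepsilon$, there are $c_1>0$ and $k_0$ such that the following holds for $k\ge k_0$. Assume that the state at time $t_k$ is $(k-1)$-relaxed and that $\tau_k\ge\sqrt{s_k}$. With $R_k=R(t_k)$, assume either $R_k=1$, or $R_k\le1/2$ and $\tau_k=R_k^2$. Then:

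(i) the solution of (13) exists on $[t_k,t_{k+1}]$, satisfies $s_k/2\le s\le2\Lambda^2s_k$ and $R_k/2\le R\le R_k$, and is $k$-relaxed at $t_{k+1}$;

(ii) if $|\omega-\omega(t_k)|\le\mu$ throughout the stage, then
$$\omega(t_{k+1})-\omega(t_k)\ge c_1\tau_k/R_k^2.$$

**Proof.** For $s_k/2\le s\le2\Lambda^2s_k$, the first equation in (13) reads
$$\|\gamma'\|^2\dot s=a_0\alpha s^{\beta-1}\big[1-(s/s_k)^p+O(\varepsilon)+o(1)\big],$$
where $o(1)$ refers to $k\to\infty$. For small $\varepsilon$ and large $k$, the variable $s$ therefore enters the interval $|s/s_k-1|\le\delta$ after a transient of duration $O(s_k^{2-\beta})$, during which it decreases. It then stays in this interval.

Fix such an $\varepsilon$ with $\varepsilon(2\Lambda^2)^\beta\le1$; constants may now depend on $\varepsilon$. If $R_k=1$, then $R\equiv1$. In the other case, the equation for $R$ gives
$$cR_k^2\le R_k-R(t_{k+1})\le R_k^2. \tag{15}$$
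In both cases, $R\ge R_k/2\ge s_k^{1/4}/2>\sqrt s$.

The identity $\xi_k=\Lambda\xi_{k-1}+2\Lambda+3$ shows that $\xi_k(t_k)\in[3,4\Lambda+3]$. By (12), $\xi_k$ changes by $O(s_k)$ during the transient. Afterwards, as long as $-2\le\xi_k\le4\Lambda+4$, (14) gives $\chi_1=1$ and
$$\dot\xi_k=-\varepsilon A^2s^{\beta-1/2}s_k^{-1/2}\,G_\xi(\omega,\xi).$$
We have $G_\xi\ge7/8$ for $\xi\ge3/2$, and $G_\xi\le-7/8$ for $\xi\le-3/2$. So $\xi_k$ enters $[-2,2]$ within time $O(s_k^{1-\beta})$ and stays there. Since $T_k\ge s_k^{1/2-\beta}$, this proves (i).

During the stage, $\phi+\sigma V$ is $O(s_k^\beta)$ along the solution and decreases at a rate of at least $\dot y^2$. Hence $\int\dot y^2dt\le Cs_k^\beta$. After the transient, $\dot y=-\varepsilon As^{\beta-1/2}G_\xi$, so over that period
$$\int s^\beta G_\xi^2\,dt\le Cs_k. \tag{16}$$

For (ii), let $b$ be the level which Lemma 6.3 assigns to $\omega(t_k)$. At the end of the transient, $\xi_k\ge2>b$. By (14) and (17), $\dot\xi_k>0$ whenever $\xi_k=b$. Thus $\xi_k\ge b$ and $\xi\ge b-\mu$ for the rest of the stage. By (18),
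$$\dot\omega\ge\varepsilon s^\beta R^{-2}(\mu-C_0G_\xi^2).$$
The transient changes $\omega$ by $O(s_k^2/R_k^2)$. Using (16), we obtain
$$\omega(t_{k+1})-\omega(t_k)\ge(c\tau_k-Cs_k)/R_k^2.$$
Since $\tau_k\ge\sqrt{s_k}$, this proves (ii). □

**Proof of Theorem 5.1.** (i) The hypothesis gives $\tau_k\ge\sqrt{s_k}$ for large $k$. Start at a late time $t_k$ from a $(k-1)$-relaxed state with $R=1$. By Lemma 5.1(i), the solution is global and bounded, with $s\to0$ and $R\equiv1$.

If $z(t)$ converged, then $\omega(t)$ would converge, and Lemma 5.1(ii) would apply at all late stages. This contradicts $\sum\tau_k=\infty$.

(ii) Choose $R_*\in(0,1/2]$ with $1-R_*\ge\Lambda^{-1/2}$, and then $k_1\ge k_0$ with $s_{k_1}^{1/4}\le R_*$. Start at $t_{k_1}$ from a $(k_1-1)$-relaxed state with $R=R_*$. Define the stage lengths recursively by $\tau_k=R_k^2$.

By (15), $R_{k+1}\ge R_k(1-R_k)\ge\Lambda^{-1/2}R_k$. Hence $R_k\ge s_k^{1/4}$ for all $k\ge k_1$, and Lemma 5.1 applies at every stage. In particular $T_k\to\infty$, so we have defined a gain.

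The left inequality in (15) gives $\sum\tau_k=\sum R_k^2<\infty$, and so $R_k\to0$. Then $R_{k+1}\ge R_k(1-R_k)$ forces $\sum R_k=\infty$. By Lemma 5.1(ii), the variation of $\omega$ in each stage is at least $\min\{\mu,c_1\}$. The length of the trajectory is therefore at least
$$\min\{\mu,c_1\}\sum_kR_k/2=\infty.\qquad\square$$

Theorem 5.1(ii) and Theorem 4.1 give assertion (d) of the Introduction. Assertions (b) and (c) form the next result.

**Corollary 5.1.** Let $V$ be tame and locally Lipschitz, with $S$ nonempty and compact.

(i) If $\theta>0$, a staged gain for which $T_k^{1/k}$ has a limit in $[0,\infty]$ is admissible if and only if (4) holds.

(ii) Every gain is admissible if and only if $V$ satisfies (H1).

**Proof.** Sufficiency is Theorem 4.1 in both cases. In (i), if (4) fails, the root test gives $\lim\tau_k^{1/k}\ge1$, and Theorem 5.1(i) applies. In (ii), if $\theta>0$, take $T_k=q^{\kappa k}$. □

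**Remark 5.1.** Suppose that the gain of a quadratic penalty with $\theta=1/2$ is doubled at each stage. Stage lengths $2^k/(k\log^2k)$ guarantee convergence for all tame objectives, while stage lengths $2^k/(k\log k)$ do not. Thus, spending more time on each subproblem can destroy convergence. We make no claim that (4) is necessary for gains which are not staged.

## 6. Appendix

**Lemma 6.1.** Let $g$ be a positive tame function on a bounded tame set $A\subset\mathbb R^k$. There is a compact tame set $Y$ with $\dim Y<k$ such that $A\setminus Y$ is open, $g$ is $C^2$ there, and $\|\nabla\log g\|\,d_Y$ is bounded there.

**Proof.** The derivatives of $\log g$ are tame. Choose $Y\supset\partial A$ so that, on $A\setminus Y$, the function $g$ is $C^2$ and all $\partial_j\log g$ and $\partial_j^2\log g$ have locally constant sign, possibly zero.

Fix $j$. For $u\in A\setminus Y$, put $\delta=d_Y(u)/2$ and $h(u)=\delta|\partial_j\log g(u)|$. On the segment $u+[-\delta,\delta]e_j$, the function $\partial_j\log g$ is monotone and of constant sign. So, on one half of the segment, its absolute value is at least its absolute value at $u$. The ratio $\rho(u)$ of the maximum to the minimum of $g$ on the segment therefore satisfies $\rho(u)\ge e^{h(u)}$.

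If $h$ were unbounded, then $\tau\mapsto\inf\{\rho(u):h(u)\ge\tau\}$ would be a finite tame function bounded below by $e^\tau$. This contradicts polynomial growth. □

A *regular graph* of dimension $k$ is a bounded set which, in suitable orthonormal coordinates, is the graph of a tame $C^2$ map $h$ on an open set $D\subset\mathbb R^k$, with
$$\|Dh\|\le L,\qquad\|D^2h(u)\|\le L/\operatorname{dist}(u,\partial D)$$
for some $L$. For $k=0$, it is a point. The next lemma is a simple case of the decomposition of Kurdyka and Pawłucki (Ref. 17).

**Lemma 6.2.** A bounded tame set of dimension $k$ is the union of finitely many regular graphs of dimension $k$ and a tame set of smaller dimension.

**Proof.** Every $k$-plane projects isomorphically onto some coordinate $k$-plane, with inverse bounded by a constant depending only on $n$. Partition the smooth $k$-dimensional part of the set according to such a choice for its tangent planes. By cell decomposition, up to a set of smaller dimension, each part is a finite union of $C^2$ graphs with $\|Dh\|\le L$. Apply Lemma 6.1 to the functions $L+1+\partial_jh_i$, and remove the resulting exceptional sets from the domains. □

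**Lemma 6.3.** There are a polynomial $G$ in $\cos\omega,\sin\omega,\xi$ with
$$G_\xi=\xi^3-\xi\cos\omega-\sin\omega,$$
and constants $\mu,C_0>0$, with the following property. For every $\omega_0$, there is $b\in(-2,2)$ such that, for $|\omega-\omega_0|\le\mu$,
$$G_\xi(\omega,\xi)<0\quad\text{if }|\xi-b|\le\mu, \tag{17}$$
$$-G_\omega(\omega,\xi)\ge\mu-C_0G_\xi(\omega,\xi)^2\quad\text{if }\xi\ge b-\mu. \tag{18}$$

**Proof.** Let
$$G^0=\xi^4/4-(\xi^2/2)\cos\omega-\xi\sin\omega.$$
The real roots of the cubic $G^0_\xi$ lie in $(-3/2,3/2)$. Let $\xi_+(\omega)$ be the largest simple one.

The discriminant $4\cos^3\omega-27\sin^2\omega$ vanishes at exactly two angles $\pm\omega_*$, with $\omega_*\in(-\pi/2,0)$. At $-\omega_*$, the largest root is simple. At $\omega_*$, the cubic equals $(\xi-r)^2(\xi+2r)$ with $r>0$. As $\omega$ increases through $\omega_*$, the discriminant becomes positive and $\xi_+$ jumps from $-2r$ to $r$. Elsewhere, $\xi_+$ is smooth.

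Thus $G^0(\omega,\xi_+(\omega))$ has exactly one jump per period, of size
$$J=\int_{-2r}^r(\xi-r)^2(\xi+2r)\,d\xi>0.$$
Let $\rho(\omega)$ be the maximum of $G^0_\omega(\omega,\xi)$ over the roots $\xi\ge\xi_+(\omega)$. This function is bounded and upper semicontinuous. Away from $\omega_*$, it is the derivative of $G^0(\omega,\xi_+(\omega))$. Its integral over a period is therefore $-J<0$.

It follows that $\rho$ lies strictly below a trigonometric polynomial of mean zero, which is the derivative of a trigonometric polynomial $a$. Put $G=G^0-a(\omega)$. Then $G_\omega<0$ at all zeros of $G_\xi$ with $\xi\ge\xi_+(\omega)$.

Given $\omega_0$, take $b$ slightly below $\xi_+(\omega_0)$. For small $\mu$ and large $C_0$, inequalities (17)–(18) hold near $\omega_0$, by continuity and because $G_\xi^2$ dominates $G_\omega$ for large $\xi$. A finite cover of the circle makes $\mu$ and $C_0$ independent of $\omega_0$. □
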